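# Graph-Signal-to-Graph Matching Without Spectral Gaps for Unknown Monotone Filters

Claude

*Autonomous unpublished manuscript*

***Abstract*—In graph-signal-to-graph matching (GS2GM), an attacker observes the outputs of an unknown filter on a hidden $N$-node graph and matches the nodes to an isomorphic labeled reference. The guarantee of Liu, Scaglione, and Peisert needs distinct leading eigenvalues and a positive eigenvector margin. We remove both conditions for filters whose response is strictly monotone in a known direction. One convex program recovers the hidden graph whenever an entrywise estimation error is below an explicit threshold, whose constant is best possible. One isomorphism computation then identifies every asymmetric node. For unweighted graphs of bounded degree, a fixed continuous filter of this kind, white Gaussian excitations, and fixed positive noise power, $\Theta(\log N)$ signals are necessary and sufficient, and the attack runs in polynomial time. This holds with or without access to the excitations. With hidden excitations, the earlier bound requires at least order $N^3\log N$ signals on asymmetric graphs. Allowing exhaustive search, we also determine, for each weighted graph and up to absolute constants, the minimax Gaussian sample complexity over filters with a given slope bound and a compatible power bound.**

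***Index terms*—** Graph matching, network de-anonymization, graph signal processing, majorization, sample complexity.

## I. Introduction

Operators of social and infrastructure networks often release measurements taken at the nodes while withholding names and links. These measurements are shaped by the topology, so an adversary holding a labeled copy of the network may still work out which record belongs to whom. The privacy of such a release depends on how many measurements the adversary needs.

### A. Related Work

De-anonymization of social networks from their structure was demonstrated in [2]. Liu, Scaglione, and Peisert [1] formulated GS2GM, in which only signals on the hidden graph are observed. Building on [3], [4], they match the absolute values of $K$ estimated eigenvectors by linear assignment. Their main theorem [1, Theorem 1] assumes a known ordering of the frequency responses, a spectral gap $\delta>0$, and an eigenvector margin $\rho>0$. The last condition fails on their Facebook example.

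With hidden excitations, their bound requires order $KN\log N/(\rho\delta)^2$ signals. With observed excitations and small noise, they report order $\log N$ for sparse filter matrices and order $N$ for dense ones.

Han, Rigollet, and Stepaniants [5] found the minimax Frobenius error for aligning two sample covariances, in the worst case over the covariance. Sharp thresholds and efficient relaxations for matching two observed random graphs are studied in [6]–[8]. Graph learning with an unknown filter is treated in [9], [10], learning from smoothness in [11], and learning with a reference spectrum, through a nonconvex likelihood, in [12]. To our knowledge, none of these works gives exact matching of an arbitrary graph from logarithmically many signals with an unknown filter.

Our feasible set is built from the convex graph invariants of Chandrasekaran, Parrilo, and Willsky [13]. Its spectral constraint is the Schur–Horn relaxation that Candogan and Chandrasekaran [14] applied to planted subgraphs with few eigenvalues, and we use their description of its normal cone [14, Proposition 6]. Combining a growth inequality with an entrywise error bound follows the analysis of sparse PCA in [15]. The unknown part of the filter plays the role of the monotone adversary of [16].

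### B. Our Contributions

As in the analysis of [1], the reference is isomorphic to the hidden graph. The sample bounds assume spatially white sub-Gaussian excitations, and the lower bounds assume i.i.d. Gaussian ones.

- Theorem 1 replaces the conditions on $\rho$ and $\delta$ by a slope condition on the filter response. It allows repeated eigenvalues, arbitrary automorphisms, and errors in the ordering of nearby frequencies. Its error threshold has the optimal constant.
- For unweighted graphs of bounded degree and a fixed continuous, strictly monotone response, we obtain a polynomial-time attack with the optimal order $\log N$ of signals (Corollary 1). For weighted graphs, the guarantee depends on the separation between distinct weights.
- Theorem 2 determines the minimax sample complexity of each graph from the distances between its relabelings. The upper bound uses exhaustive search.
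- Under the hypotheses of [1] on an asymmetric graph, exhaustive search needs only order $\log N/(\rho\delta^2)$ signals at bounded signal power (Proposition 3).

### C. Organization and Notations

Sections II and III give the model and the problems. Section IV presents the algorithm and the main theorem. Section V derives sample bounds, Section VI proves their limits and compares them with [1], and Section VII concludes. Proofs are in the appendices.

We write $\langle A,B\rangle=\operatorname{tr}(A^TB)$. For symmetric $A$, the vectors $\lambda(A)$, $\operatorname{dg}(A)$, and $\operatorname{off}(A)$ list its eigenvalues, diagonal entries, and entries above the diagonal. With $b_{ij}=e_i-e_j$, we set

$$\operatorname{sp}(A)=\lambda_{\max}(A)-\lambda_{\min}(A),\qquad |A|_1=\|\operatorname{off}(A)\|_1,\qquad \|A\|_\diamond=\max_{i<j}|b_{ij}^TAb_{ij}|.$$

Thus $\|A\|_\diamond\le4\max_{i,j}|a_{ij}|$. We write $x\prec y$ if $x$ and $y$ have equal sums and, for each $k$, the $k$ largest entries of $x$ sum to at most the $k$ largest entries of $y$. The error probability $\epsilon$ always lies in $(0,1/4]$.

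## II. System Model

The hidden graph $\mathcal G_1$ and the reference $\mathcal G_2$ are undirected, with positive edge weights, node set $[N]$, and Laplacians $L^{(1)}$ and $L^{(2)}$. A permutation $\sigma$ has the matrix $P$ with $p_{k,\sigma(k)}=1$, and $A^\sigma=P^TAP$ is called a relabeling of $A$. We assume $N\ge2$ and $L^{(1)}=(L^{(2)})^{\sigma^\star}$ for an unknown $\sigma^\star$. The common eigenvalues are $\gamma_1,\dots,\gamma_N$.

### A. Graph Signal Model

The signals are

$$z_m=Hx_m+w_m,\qquad H=h(L^{(1)}),\qquad m\in[M],\tag{1}$$

where $h$ is an unknown real function. The noise vectors $w_m$ are i.i.d. $\mathcal N(0,\nu^2I)$ and independent of the excitations.

**Assumption 1.** Each excitation satisfies $\mathbb E[x_mx_m^T]=I$. The stacked vector $(x_1,\dots,x_M)$ equals $A\xi$, where $A$ is fixed and $\xi$ has independent, centered, unit-variance entries with uniformly bounded sub-Gaussian norms. We set $\chi=\|A\|_2^2\ge1$.

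The constants $c,C>0$ depend only on the sub-Gaussian bound. The factor $\chi$ accounts for temporal correlation and equals one for independent samples. In the *Gaussian model*, the $x_m$ are i.i.d. $\mathcal N(0,I)$.

The attacker estimates a matrix $S=s(L^{(1)})$. This matrix and two associated scales are defined as follows.

| Excitations | $S$ | $\kappa$ | $\kappa_0$ |
|---|---|---|---|
| Hidden | $H^2+\nu^2I$ | $\lVert H\rVert_2^2+\nu^2$ | $\lambda_{\min}(S)$ |
| Observed | $H$ | $(\lVert H\rVert_2^2+\nu^2)^{1/2}$ | $\nu$ |

We call $s$ the *response* and write $s_k=s(\gamma_k)$.

### B. Order of Graph Frequency Responses

Knowledge of the ordering is encoded by a *template* $T^{(i)}=\phi(L^{(i)})$, where the attacker chooses $\phi$ with $\phi(0)=0$. The main choices are $-L^{(i)}$ for a decreasing response and $L^{(i)}$ for an increasing one. Write $T=T^{(1)}$ and $t_k=\phi(\gamma_k)$, and note that $T\mathbf 1=0$.

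Let $\mathcal W$ be the set of values in $\operatorname{off}(T^{(2)})$. We assume $|\mathcal W|\ge2$, since otherwise all relabelings of $T$ coincide. Let $\omega$ be the smallest distance between two elements of $\mathcal W$. For an unweighted graph and $T=\pm L^{(1)}$, we have $\omega=1$.

**Assumption 2.** There are $a>0$ and $0\le\tau<\omega$ such that

$$s_k-s_l\ge a(t_k-t_l-\tau)\quad\text{whenever }t_k>t_l.\tag{2}$$

The *effective slope* is $\alpha=a(1-\tau/\omega)$. The attacker need not know $a$ or $\tau$.

Every response that is strictly monotone on the spectrum satisfies (2) with $T=\pm L^{(1)}$ and $\tau=0$. When $\tau>0$, frequencies closer than $\tau$ may appear in the wrong order. Section VI-B treats arbitrary known orderings.

Off-diagonal entries of $T$ have magnitude at most $\operatorname{sp}(T)/2$, so $\omega\le\operatorname{sp}(T)$. Applying (2) to the extreme values of $t_k$ gives

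$$\alpha\omega\le\alpha\operatorname{sp}(T)\le\operatorname{sp}(S)\le2\kappa.\tag{3}$$

**Example 1 (Opinion dynamics).** Let $h(\gamma)=(1+\zeta\gamma)^{-1}$, $\zeta>0$, on an unweighted graph of maximum degree $d$, whose spectrum lies in $[0,2d]$. With $T=-L^{(1)}$ and $\tau=0$, we may take $\alpha=2\zeta(1+2\zeta d)^{-3}$ for hidden excitations and $\alpha=\zeta(1+2\zeta d)^{-2}$ for observed ones. Neither value depends on $N$.

**Example 2 (Laplacian filter).** Let $h(\gamma)=\gamma$ and $T=L^{(1)}$ on an unweighted graph. We may take $\alpha=1$ in both settings. For hidden excitations, this follows from $\gamma_k^2-\gamma_l^2\ge2(\gamma_k-\gamma_l-1/2)$ for $\gamma_k>\gamma_l\ge0$.

### C. Impact of Graph Symmetry

Composing $\sigma^\star$ with an automorphism of $\mathcal G_2$ leaves the law of the data unchanged. Hence $\sigma^\star$ can be found only up to an automorphism. A node is *asymmetric* if every automorphism fixes it, and $\mathcal{AS}$ denotes the set of these nodes. The graph is asymmetric if $\mathcal{AS}=[N]$.

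## III. Problem Statement

We consider the two problems of [1].

**Problem 1.** Estimate $\sigma^\star$ from $L^{(2)}$ and the outputs $z_1,\dots,z_M$.

**Problem 2.** Estimate $\sigma^\star$ when the excitations are also observed.

### A. Matching Accuracy Measurement

**Definition 1.** A permutation $\widehat\sigma$ is *exact* if $(T^{(2)})^{\widehat\sigma}=T$.

If $\phi$ is injective on the spectrum, as it is for $T=\pm L^{(1)}$, an exact permutation is a graph isomorphism. It then satisfies the success criterion of [1],

$$\widehat\sigma(n)=\sigma^\star(n)\quad\text{for all }n\in\mathcal{AS},\tag{4}$$

and also places every other node in its correct automorphism orbit.

## IV. GS2GM Algorithm

### A. Overview

Relabeling preserves the spectrum of the template and the multisets of its diagonal and off-diagonal entries. Therefore $T$ lies in the known compact convex set

$$\mathcal K=\big\{X=X^T:\ X\mathbf 1=0,\ \ \lambda(X)\prec\lambda(T^{(2)}),\ \ \operatorname{dg}(X)\prec\operatorname{dg}(T^{(2)}),\ \ \operatorname{off}(X)\prec\operatorname{off}(T^{(2)})\big\}.$$

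The attack has three steps and no regularization parameter.

- **Moment estimation:** Form a symmetric estimate $\widehat S$ of $S$, as in Section V.
- **Template recovery:** Compute
$$\widehat X\in\arg\max_{X\in\mathcal K}\ \langle\widehat S,X\rangle.\tag{5}$$
Round each off-diagonal entry to the nearest element of $\mathcal W$, and choose the diagonal to make the row sums zero. Call the result $\widehat T$.
- **Node matching:** Find $\widehat\sigma$ with $(T^{(2)})^{\widehat\sigma}=\widehat T$, or report failure if there is none.

The last step is a noiseless isomorphism problem for edge-colored graphs. It takes polynomial time for unweighted graphs of bounded degree with $T=\pm L^{(1)}$ [17], and quasi-polynomial time in general [18]. Any attack that is exact on all graphs must bear this difficulty, because running it on simulated signals tests isomorphism.

### B. Success Probability Analysis

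**Theorem 1.** Let Assumption 2 hold. For every symmetric $\widehat S$ and every $X\in\mathcal K$,

$$\langle\widehat S,T-X\rangle\ge\big(\alpha\omega-\|\widehat S-S\|_\diamond\big)\,|T-X|_1.\tag{6}$$

Consequently, in both problems the algorithm satisfies

$$\Pr(\widehat\sigma\text{ is exact})\ge\Pr\big(\|\widehat S-S\|_\diamond<\alpha\omega\big).\tag{7}$$

The constant is best possible. For any regular unweighted graph that is neither empty nor complete, with $T=L^{(1)}$ and an affine response of slope $\alpha$, no rule based on $\widehat S$ is exact in all cases with $\|\widehat S-S\|_\diamond\le\alpha\omega$.

*Proof.* See Appendix A. □

The proof splits $S$ into $aT$, a matrix whose eigenvalues are ordered like those of $T$, and a small remainder. The spectral constraint makes the second part favor $T$, so that part never has to be estimated. The other two constraints make the contribution of $aT$ grow linearly in $|T-X|_1$, which is the rate at which entrywise errors accumulate.

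*Remark 1.* On unweighted graphs, Theorem 1 allows every $\tau<1$, and no attack can allow $\tau=2$. To see this, join two nodes $p,q$ and attach two leaves to each, obtaining a Laplacian $L_0$. Add an edge between the leaves $u,u'$ of $q$, obtaining $L$. Now $p$ and $q$ are asymmetric.

The new edge only moves the eigenvalue of $b_{uu'}$ from $1$ to $3$. In Problem 2, the filter $h(\gamma)=\min\{\gamma,1\}+\max\{\gamma-3,0\}$ satisfies (2) with $a=1$ and $\tau=2$. However, $h(L)=h(L_0)$, so the data cannot distinguish $p$ from $q$.

## V. Moment Estimation for Problems 1 and 2

### A. Sample Estimators

For Problems 1 and 2, respectively, we use

$$\widehat S=\frac1M\sum_{m=1}^Mz_mz_m^T\qquad\text{and}\qquad\widehat S=\frac1{2M}\sum_{m=1}^M(z_mx_m^T+x_mz_m^T).\tag{8}$$

Neither estimator requires knowledge of $\nu$ or sparsity of $H$.

### B. Performance Analysis

A point of $\mathcal K$ solves (5) to relative accuracy $\theta$ if its value is below the maximum by at most $\theta$ times the range of the objective on $\mathcal K$. Let $\omega_0$ be the smaller of $\omega$ and the range of $\operatorname{dg}(T)$, with $\omega_0=\omega$ if the diagonal is constant.

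**Proposition 1.** Under Assumptions 1 and 2, the algorithm is exact with probability at least $1-\epsilon$ if

$$M\ge C\chi\,\frac{\kappa^2}{\alpha^2\omega^2}\,\log\frac N\epsilon.\tag{9}$$

It suffices to solve (5) to relative accuracy $\theta=\omega/(20|T|_1\sqrt M)$. Given $\widehat S$, this takes a number of arithmetic operations and eigendecompositions polynomial in $N$, $\log M$, and $\log(\|T\|_F/\omega_0)$.

*Proof.* See Appendix B. □

*Remark 2.* Proposition 1 also holds, with $\chi=1$, for centered i.i.d. isotropic sub-Gaussian vectors with dependent coordinates. Each $b_{ij}^T\widehat Sb_{ij}$ is then an average of i.i.d. products of two sub-Gaussian variables. Bernstein's inequality gives (17), which is the only probabilistic input to the proof.

### C. Impact of Edge Weights

For arbitrary real weights, $\omega$ can be very small, and (9) can then be weaker than the bound of [1]. The next result avoids $\omega$ at the cost of a factor equal to the number of edges.

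**Proposition 2.** Let Assumptions 1 and 2 hold with $T=\pm L^{(1)}$ and $\tau=0$. Let the graph have $|\mathcal E|$ edges, each of weight at least $w_{\min}$. If

$$M\ge C\chi\,\frac{\kappa^2|\mathcal E|}{\alpha^2w_{\min}^2}\log\frac N\epsilon,$$

then, with probability at least $1-\epsilon$, the pairs $i<j$ with $|\widehat x_{ij}|>w_{\min}/2$ in a maximizer of (5) are exactly the edges of $\mathcal G_1$. An isomorphism of the edge sets then identifies every node that is asymmetric in the underlying unweighted graph.

*Proof.* See Appendix B. □

## VI. Limits of De-anonymization

### A. Sample Complexity of a Given Graph

List the distinct relabelings of $T$ other than $T$ itself, and let $r_1\le r_2\le\cdots$ be their Frobenius distances from $T$. Define

$$\Psi_\epsilon=\max_j\frac{\log(j/\epsilon)}{r_j^2}.\tag{10}$$

This quantity depends only on the reference, the template, and $\epsilon$. Consider the exhaustive attack

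$$\widetilde\sigma\in\arg\max_\sigma\ \langle\widehat S,(T^{(2)})^\sigma\rangle.\tag{11}$$

It has the form of the Gromov–Wasserstein estimator of [5], with the template in place of one sample covariance.

**Theorem 2.** The following statements hold in both problems.

i. Under Assumptions 1 and 2, $\widetilde\sigma$ is exact with probability at least $1-\epsilon$ if $M\ge C\chi\kappa^2\Psi_\epsilon/\alpha^2$.

ii. Consider the Gaussian model with $\kappa_0>0$, and suppose $|s_k-s_l|\le\beta|t_k-t_l|$ for all $k,l$, where $\beta>0$. Any attack that is exact with probability at least $1-\epsilon$ for every $\sigma^\star$ needs $M\ge\kappa_0^2\Psi_\epsilon/(2\beta^2)$.

iii. Consider the Gaussian model with $\kappa_0>0$, any filter, and any node $n$. Any attack that finds $\sigma^\star(n)$ with probability at least $1-\epsilon$ for every $\sigma^\star$ needs
$$M\ge\frac{\kappa_0^2}{16\kappa^2}\log\frac{N-1}\epsilon.$$

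iv. Fix $\bar\alpha,\bar\kappa>0$ with $\bar\alpha\operatorname{sp}(T)\le\bar\kappa/2$. In the Gaussian model, require exactness with probability at least $1-\epsilon$ for all $\sigma^\star$ and all $(h,\nu)$ satisfying Assumption 2 with $\alpha\ge\bar\alpha$ and $\kappa\le\bar\kappa$. Then $M\ge C\bar\kappa^2\Psi_\epsilon/\bar\alpha^2$ is sufficient, and $M\ge\bar\kappa^2\Psi_\epsilon/(8\bar\alpha^2)$ is necessary.

The lower bounds hold even if the attacker knows $h$ and $\nu$.

*Proof.* See Appendix C. □

**Corollary 1.** Fix an integer $d\ge1$, a noise level $\nu>0$, and a continuous $h$ whose response is strictly monotone on $[0,2d]$ in a known direction. Consider either problem in the Gaussian model. There are $c_1,C_1>0$, depending only on $(d,h,\nu)$, with the following properties for every unweighted graph of maximum degree at most $d$.

- If $M\ge C_1\log(N/\epsilon)$, a polynomial-time attack that does not know $h$ recovers $\sigma^\star$ up to an automorphism with probability at least $1-\epsilon$.
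- If $M<c_1\log(N/\epsilon)$, no attack identifies even one prescribed node with that probability for every $\sigma^\star$.

*Proof.* The first claim is trivial for empty and complete graphs. Otherwise take $T=\pm L^{(1)}$ and $\tau=1/2$. Let $a$ be the minimum of $|s(\gamma)-s(\gamma')|/|\gamma-\gamma'|$ over points of $[0,2d]$ at distance at least $1/2$. It is positive by compactness, and (2) holds. Also, $\kappa$ is bounded above and $\kappa_0$ is bounded away from zero, uniformly over the graphs. Apply Proposition 1, [17], and Theorem 2(iii). □

### B. Comparison with Eigenvector Matching

We now adopt the hypotheses of [1, Theorem 1]. Index the modes so that $s_1\ge\dots\ge s_N$, and put $s_{N+1}=-\infty$. This agrees with the ordering in [1] for Problem 1, and for Problem 2 when $H\succeq0$. Suppose the attacker knows which reference eigenvectors $v_1,\dots,v_K$ come first. Let $y_n=(|v_k(n)|)_{k\le K}$, assume $\mathcal{AS}\ne\emptyset$, and set

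$$\delta=\min_{k\le K}(s_k-s_{k+1}),\qquad\rho=\min_{n\in\mathcal{AS}}\ \min_{\ell\ne n}\ y_n^T(y_n-y_\ell).\tag{12}$$

**Proposition 3.** Suppose $\delta,\rho>0$. Take $t_k=\max\{K+1-k,0\}-t_0$, with $t_0$ chosen so that $\phi(0)=0$.

i. Assumption 2 holds with $\alpha=\delta$, and every exact permutation satisfies (4). Thus Theorem 1 applies.

ii. If the graph is asymmetric, then $\Psi_\epsilon\le\log(N/\epsilon)/\rho$. Under Assumption 1, (11) therefore returns $\sigma^\star$ with probability at least $1-\epsilon$ once $M\ge C\chi\kappa^2\log(N/\epsilon)/(\rho\delta^2)$.

iii. Let $u_k$ be unit estimates of the corresponding eigenvectors $v_k^{(1)}$ of $L^{(1)}$, and put $\eta=\sum_{k\le K}(1-(u_k^Tv_k^{(1)})^2)$. The linear assignment of [1] satisfies (4) if $\eta<\rho^2/4$. On an asymmetric graph, $\eta<\rho/2$ suffices.

*Proof.* See Appendix D. □

Part iii weakens the condition $\eta<\rho^2/8$ of [1, Theorem 1] for the same algorithm. It also shows that, for criterion (4), linear assignment can replace the isomorphism step once this template has been recovered.

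The parameters in (12) cannot both stay constant as an asymmetric graph grows. Since $\sum_n\|y_n\|_2^2=K$, we have $\rho\le K/N$. Also $\delta\le2\operatorname{sp}(S)/K$, so $\rho\delta\le4\kappa/N$. For bounded $\kappa$ and fixed $\nu>0$, the bound in [1, Proposition 1] is therefore vacuous unless $M$ is at least of order $N^3\log N$. Table I compares the guarantees.

| Setting | Bound in [1] (needs $\rho,\delta>0$) | This paper |
|---|---|---|
| Corollary 1, Problem 1 | At least $N^3\log N$ on asymmetric graphs | $\Theta(\log N)$, polynomial time |
| Corollary 1, Problem 2, dense $H$ | $N$, for small noise | $\Theta(\log N)$, polynomial time |
| Problem 1, asymmetric graph with $\rho,\delta>0$ | $KN\log N/(\rho\delta)^2$ | $\log N/(\rho\delta^2)$, exhaustive search |

TABLE I: Orders of the sample bounds in the Gaussian model, for bounded $\kappa$ and fixed $\epsilon$.

## VII. Conclusions

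An isomorphic reference and a monotone response allow de-anonymization without estimating the filter or any eigenvector. In the setting of Corollary 1, logarithmically many signals expose every asymmetric node, and repeated eigenvalues offer no protection.

Our results do not cover non-isomorphic references or spatially correlated excitations. We also do not obtain an efficient logarithmic bound for arbitrary real weights, or an efficient attack attaining (10) on every graph. These remain directions for further work.

## Appendix A: Proof of Theorem 1

We use two classical facts [19].

- If $x\prec y$, then $x$ is a convex combination of coordinate permutations of $y$. In particular, $\|x\|_p\le\|y\|_p$ for $p\ge1$.
- (Ky Fan.) The maximum of $\langle\Pi,X\rangle$ over orthogonal projectors $\Pi$ of rank $k$ is the sum of the $k$ largest eigenvalues of $X$.

Fix $X\in\mathcal K$ and let $\Delta=T-X$. Then $\Delta\mathbf 1=0$ and $\operatorname{tr}\Delta=0$.

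*Step 1: The error term.* A symmetric matrix with zero row sums satisfies $\Delta=-\sum_{i<j}\Delta_{ij}b_{ij}b_{ij}^T$. Hence, for every symmetric $E$,

$$|\langle E,\Delta\rangle|\le\|E\|_\diamond|\Delta|_1.\tag{13}$$

*Step 2: Linear growth.* Let $f=\operatorname{off}(T)$, and let $f'$ be a coordinate permutation of $f$. Every nonzero entry of $f-f'$ has magnitude at least $\omega$, so

$$f^T(f-f')=\tfrac12\|f-f'\|_2^2\ge\tfrac\omega2\|f-f'\|_1.$$

The left side is affine in $f'$ and the right side is convex. The inequality between them therefore extends to $f'=\operatorname{off}(X)$. For $g=\operatorname{dg}(T)$, the bound $\|\operatorname{dg}(X)\|_2\le\|g\|_2$ gives $g^T(g-\operatorname{dg}(X))\ge0$. Each off-diagonal entry occurs twice in the matrix inner product, so

$$\langle T,\Delta\rangle\ge\omega|\Delta|_1.\tag{14}$$

*Step 3: The unknown response.* Take an orthonormal eigenbasis $\{v_k\}$ of $L^{(1)}$. Order it so that $t_1\ge\dots\ge t_N$, with $s_k$ nonincreasing within ties. Put

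$$q_k=s_k-at_k,\qquad\bar q_k=\max_{l\ge k}q_l.$$

By (2) and the tie rule, $q_l\le q_k+a\tau$ for $l>k$. Thus $\bar q_k$ is nonincreasing and $0\le\bar q_k-q_k\le a\tau$. It follows that

$$S=aT+Q-R,\qquad Q=\sum_k\bar q_kv_kv_k^T,\qquad0\preceq R\preceq a\tau I.$$

Let $\Pi_k=\sum_{l\le k}v_lv_l^T$. Ky Fan's principle and $\lambda(X)\prec\lambda(T)$ give $\langle\Pi_k,\Delta\rangle\ge0$. Summing by parts,

$$\langle Q,\Delta\rangle=\sum_{k<N}(\bar q_k-\bar q_{k+1})\langle\Pi_k,\Delta\rangle+\bar q_N\operatorname{tr}\Delta\ge0.$$

Next, $\|R-(a\tau/2)I\|_\diamond\le a\tau$. Since $\operatorname{tr}\Delta=0$, (13) gives $|\langle R,\Delta\rangle|\le a\tau|\Delta|_1$. Using (14) twice, we obtain

$$\langle S,\Delta\rangle\ge a\langle T,\Delta\rangle-a\tau|\Delta|_1\ge\alpha\langle T,\Delta\rangle\ge\alpha\omega|\Delta|_1.\tag{15}$$

Combining (15) with (13) for $E=\widehat S-S$ proves (6). If $\|E\|_\diamond<\alpha\omega$, then $T$ is the unique maximizer of (5), because $|\Delta|_1=0$ forces $\Delta=0$. This proves (7).

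*Step 4: Sharpness.* A regular graph that is neither empty nor complete has two distinct relabeled Laplacians $L$ and $L'$. They share their diagonal, so $\|L-L'\|_\diamond=2$. The matrix $\widehat S=(s(L)+s(L'))/2$ is at $\|\cdot\|_\diamond$-distance $\alpha=\alpha\omega$ from both $s(L)$ and $s(L')$. No output is exact for both. □

## Appendix B: Proofs of Propositions 1 and 2

**Lemma 1.** Under Assumption 1, for every fixed symmetric $D\neq0$ and every $u>0$,

$$\Pr\big(|\langle\widehat S-S,D\rangle|\ge u\big)\le2\exp\left(-\frac{cM}\chi\min\left\{\frac{u^2}{\kappa^2\|D\|_F^2},\frac u{\kappa\|D\|_2}\right\}\right).\tag{16}$$

*Proof.* Write $w_m=\nu g_m$ with $g_m$ standard normal, and let $p_m=(x_m,g_m)$. The stacked vector $(p_m)_m$ equals $\widetilde A\widetilde\xi$, where $\widetilde\xi$ has independent standardized sub-Gaussian entries. Here $\|\widetilde A\|_2^2=\chi$, and the $M$ diagonal blocks of $\widetilde A\widetilde A^T$ equal $I_{2N}$.

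Let $F_1=[H,\ \nu I]$. Put $F_2=F_1$ in Problem 1 and $F_2=[I,\ 0]$ in Problem 2. Then $F_1F_2^T=S$ and $\|F_1\|_2\|F_2\|_2=\kappa$. With $G=F_1^TDF_2$,

$$\langle\widehat S,D\rangle=\widetilde\xi^TB\widetilde\xi,\qquad B=M^{-1}\widetilde A^T(I_M\otimes G)\widetilde A.$$

This quadratic form has mean $\operatorname{tr}G=\langle S,D\rangle$. Moreover, $\|B\|_2\le\chi\kappa\|D\|_2/M$, and the identity blocks give

$$\|B\|_F^2\le\frac\chi{M^2}\|(I_M\otimes G)\widetilde A\|_F^2=\frac\chi M\|G\|_F^2\le\frac{\chi\kappa^2}M\|D\|_F^2.$$

The Hanson–Wright inequality [20, Theorem 1.1] bounds the probability of a deviation $u$ from the mean by $2\exp(-c\min\{u^2/\|B\|_F^2,\,u/\|B\|_2\})$. □

Take $D=b_{ij}b_{ij}^T$, whose two norms equal $2$. A union bound gives

$$\Pr(\|\widehat S-S\|_\diamond\ge u)\le N^2\exp\left(-\frac{cMu^2}{\chi\kappa^2}\right),\qquad0<u\le\kappa.\tag{17}$$

*Proof of Proposition 1.* By (3), we may take $u=\alpha\omega/2$ in (17). Under (9), we then have $\|\widehat S-S\|_\diamond<\alpha\omega/2$ with probability at least $1-\epsilon$. Theorem 1 gives exactness on this event.

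On the same event, and with $C\ge4$, the coefficient in (6) is at least $\alpha\omega/2\ge\kappa/\sqrt M$. Also $\|\widehat S\|_\diamond\le3\kappa$, and $|X|_1\le|T|_1$ on $\mathcal K$. By (13), the objective has range at most $6\kappa|T|_1$. A solution $X$ of relative accuracy $\theta$ therefore satisfies

$$|X-T|_1\le6\theta|T|_1\sqrt M<\omega/2,$$

and it rounds to $T$.

For the running time, consider a convex set in dimension $n$ that contains a ball of radius $r$ and lies in a known ball of radius $R$. The ellipsoid method returns a feasible point of relative accuracy $\theta$ after $O(n^2\log(2+R/(r\theta)))$ separation steps [21, Lecture 5]. For $\mathcal K$, separation requires only sorting and an eigendecomposition. It remains to find the two balls.

Work in the affine space of symmetric matrices with zero row sums and trace $\operatorname{tr}T$. If $\operatorname{dg}(T)$ is constant, fix the diagonal as well. This space contains $\mathcal K$ and the point

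$$X_0=\frac{\operatorname{tr}T}{N-1}\Big(I-\frac1N\mathbf 1\mathbf 1^T\Big).$$

Let $f\in\mathbb R^n$ be sorted decreasingly, with mean $\bar f$ and range $\ell$. For $1\le k<n$,

$$\sum_{i\le k}(f_i-\bar f)=\frac1n\sum_{i\le k<j}(f_i-f_j)\ge\frac\ell n.$$

Hence $f$ majorizes every vector with the same sum whose entries are within $\ell/n^2$ of $\bar f$.

Apply this to $\operatorname{off}(T)$, to $\operatorname{dg}(T)$ when it is nonconstant, and to the spectrum of $T$ on $\mathbf 1^\perp$. Their ranges are at least $\omega$, $\omega_0$, and $\|T-X_0\|_2\ge\omega/2$, respectively. The corresponding vectors of $X_0$ are constant. Appending the common eigenvalue zero preserves majorization. Thus $\mathcal K$ contains the Frobenius ball of radius $\omega_0/N^4$ about $X_0$ in the affine space. It lies in the concentric ball of radius $2\|T\|_F$. □

*Proof of Proposition 2.* Let $\Delta=T-\widehat X$ and $e=\|\operatorname{off}(\Delta)\|_2$. Since $\|\widehat X\|_F\le\|T\|_F$, we have $\langle T,\Delta\rangle\ge\|\Delta\|_F^2/2\ge e^2$.

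The off-diagonal entries of $\widehat X$ are all nonnegative or all nonpositive, and have the same sum as those of $T$. The $\ell_1$ mass of $\Delta$ on non-edges is therefore at most its mass on edges. This gives $|\Delta|_1\le2\sqrt{|\mathcal E|}\,e$.

By optimality, (13), and (15), we have $\alpha e^2\le\|\widehat S-S\|_\diamond|\Delta|_1$. Hence $e\le2\sqrt{|\mathcal E|}\,\|\widehat S-S\|_\diamond/\alpha$. Finally, apply (17) with $u=\alpha w_{\min}/(4\sqrt{|\mathcal E|})$, which is at most $\kappa$ by (3). With probability at least $1-\epsilon$, we obtain $e<w_{\min}/2$. □

## Appendix C: Proof of Theorem 2

*Part i.* Let $T_j\in\mathcal K$ be the $j$-th relabeling, and put $\Delta=T-T_j$. The two matrices have equal norms, so (15) gives $\langle S,\Delta\rangle\ge\alpha r_j^2/2$. They have equal spectra, so $\|\Delta\|_2\le\operatorname{sp}(T)\le2\kappa/\alpha$.

With $D=\Delta$ and $u=\alpha r_j^2/2$, both terms in the minimum in (16) are at least $\alpha^2r_j^2/(4\kappa^2)$. For $C$ large enough,

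$$\Pr(\langle\widehat S,T-T_j\rangle\le0)\le2\exp\left(-\frac{cM\alpha^2r_j^2}{4\chi\kappa^2}\right)\le2(\epsilon/j)^2.$$

The sum over $j$ is at most $\pi^2\epsilon^2/3\le\epsilon$.

*Two bounds for the remaining parts.* We use a standard multiple-testing argument (cf. [22]). Suppose laws $\mathbb P_0,\dots,\mathbb P_j$ and disjoint events $\mathcal A_0,\dots,\mathcal A_j$ satisfy $\mathbb P_i(\mathcal A_i)\ge1-\epsilon$. Some $i\ge1$ has $\mathbb P_0(\mathcal A_i)\le\epsilon/j$. For this $i$, data processing gives

$$\operatorname{KL}(\mathbb P_i\|\mathbb P_0)\ge(1-\epsilon)\log(j/\epsilon)-\log2\ge\tfrac14\log(j/\epsilon).\tag{18}$$

Let $\mathbb P_i$ be the law of the data under a permutation $\sigma_i$, and put $S_i=s(L^{(2)})^{\sigma_i}$ and $D=S_i-S_0$. In the Gaussian model,

$$\operatorname{KL}(\mathbb P_i\|\mathbb P_0)\le\frac{M\|D\|_F^2}{2\kappa_0^2}.\tag{19}$$

In Problem 2, this is an equality, obtained by conditioning on the excitations. In Problem 1, the two directed divergences sum to $\frac M2\operatorname{tr}(S_0^{-1}DS_i^{-1}D)$, which is at most the right side.

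*Part ii.* For $F=\sum_kf_kv_kv_k^T$ with $\{v_k\}$ orthonormal, and any permutation matrix $P$,

$$\|F-P^TFP\|_F^2=\|PF-FP\|_F^2=\sum_{k,l}(f_k-f_l)^2(v_k^TPv_l)^2.\tag{20}$$

Take $\sigma_0=\mathrm{id}$, and let $\sigma_1,\dots,\sigma_j$ produce the $j$ nearest other relabelings of $T^{(2)}$. Applying (20) to the response and to the template gives $\|S_i-S_0\|_F\le\beta r_j$. The events of exactness under these hypotheses are disjoint. By (18) and (19),

$$M\ge\frac{\kappa_0^2\log(j/\epsilon)}{2\beta^2r_j^2}.$$

Maximizing over $j$ proves the claim.

*Part iii.* Take the identity and the $N-1$ transpositions $(n\ \ell)$. They give distinct values of $\sigma^\star(n)$. A transposition has the matrix $P=I-bb^T$ with $b=b_{n\ell}$, so the range of $S_0-PS_0P$ lies in $\operatorname{span}\{b,S_0b\}$. This difference has rank at most two and spectral norm at most $2\kappa$. Its squared Frobenius norm is thus at most $8\kappa^2$. Apply (18) and (19).

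*Part iv.* Sufficiency follows from part i. For necessity in Problem 1, choose $H^2=\bar\alpha(T-\lambda_{\min}(T)I)$ and $\nu^2=\bar\kappa/2$. In Problem 2, choose $H=\bar\alpha T$ and $\nu=\bar\kappa/2$. Here $\|T\|_2\le\operatorname{sp}(T)$, because zero is an eigenvalue of $T$. In both cases $\alpha=\beta=\bar\alpha$, $\kappa\le\bar\kappa$, and $\kappa_0=\bar\kappa/2$. Apply part ii. □

## Appendix D: Proof of Proposition 3

Relabel the hidden nodes so that $\sigma^\star=\mathrm{id}$. Since $\delta>0$, the first $K$ Laplacian eigenvalues are simple, so $\phi$ is well defined. If $t_k>t_l$, then

$$s_k-s_l\ge\delta(\min\{l,K+1\}-k)=\delta(t_k-t_l).$$

This is (2) with $a=\delta$ and $\tau=0$.

Let $Y$ have rows $y_n^T$. For a permutation $\pi$ with matrix $P$, define

$$D(\pi)=\tfrac12\|Y-PY\|_F^2=K-\langle Y,PY\rangle=\sum_ny_n^T(y_n-y_{\pi(n)}).$$

We have $|t_k-t_l|\ge1$ for $k\le K$ and $l\ne k$. Hence (20) gives

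$$\|T-T^\pi\|_F^2\ge\sum_{k\le K}\big(1-(v_k^TPv_k)^2\big)\ge\sum_{k\le K}\big(1-|v_k|^TP|v_k|\big)=D(\pi).\tag{21}$$

*Part i.* Since $\|y_n\|_2\le1$, (12) implies $\|y_n-y_\ell\|_2\ge\rho$ for $n\in\mathcal{AS}$ and $\ell\ne n$. If $\pi$ moves such a node $n$, then rows $n$ and $\pi^{-1}(n)$ of $Y-PY$ show that $D(\pi)\ge\rho^2$. By (21), $\pi$ is not exact. This also shows that $|\mathcal W|\ge2$.

*Part ii.* If the graph is asymmetric and $\pi$ moves $m$ nodes, then $D(\pi)\ge\rho m$ by (12). At most $N^m$ permutations move at most $m$ nodes. Thus (21) yields $j\le N^{r_j^2/\rho}$ and $r_j^2\ge2\rho$. Substituting into (10) gives

$$\Psi_\epsilon\le\frac{\log N}\rho+\frac{\log(1/\epsilon)}{2\rho}.$$

The sample bound follows from Theorem 2(i).

*Part iii.* Let $\overline U$ have columns $|u_k|$, so that $\|\overline U-Y\|_F^2\le2\eta$. The assignment of [1] maximizes $\langle\overline U,P^TY\rangle$. By the Cauchy–Schwarz inequality,

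$$\langle\overline U,Y-P^TY\rangle\ge D(\pi)-2\sqrt{\eta D(\pi)},$$

which is positive when $\eta<D(\pi)/4$. Every $\pi$ that violates (4) has $D(\pi)\ge\rho^2$. On an asymmetric graph, it has $D(\pi)\ge2\rho$. □
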